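# The WildWood oracle inequality from convexity alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the oracle inequality of Gaïffas, Merad and Yu for the WildWood random forest, with the same constant and the same denominator $n_{\mathtt{oob}}+1$. It applies Jensen's inequality once, bounds $te^t$ below by $-1/e$, and counts the leaves of the tree. Exp-concavity is never used, so the inequality holds for every convex loss and at every temperature.

## 1 Introduction

This note simplifies the analysis of WildWood (WW), the random forest algorithm of Gaïffas, Merad and Yu [1]. A tree of WW predicts by averaging its subtrees, with exponential weights computed on $n$ out-of-bag (oob) samples. The main guarantee, Theorem 2 of [1], concerns $\eta$-exp-concave losses. It says that the mean oob loss of this average exceeds that of any subtree $T$ by at most
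$$\frac{\log 2}{\eta}\,\frac{\|T\|}{n+1},$$
where $\|T\|$ measures the size of $T$.

Our proof rests on two observations. Firstly, let $D_T$ be $\eta$ times the regret of the aggregate against $T$. The weight of $T$ is then proportional to $2^{-\|T\|}e^{D_T}$, and Jensen's inequality reads
$$\sum_T 2^{-\|T\|}D_Te^{D_T}\le 0 .$$
Since $te^t\ge -1/e$, no single $D_T$ can be large. Secondly, a WW tree has at most $n$ leaves, and for such trees the resulting bound is already at least as good as the one we want.

**Related works.** The only earlier proof that we know is the one in [1], which adapts an argument of Dalalyan and Tsybakov [2]. It uses mixability at each sample, then convexity of log-sum-exp, to reach a ratio of partition functions at two temperatures. It compares them by Hölder's inequality and concludes with the Donsker–Varadhan formula. Our proof of Theorem 2 needs none of these steps. The classical entropy argument for exponential weights (see [3], or [4, Lemma 3] for a uniform prior) is also short, but it gives the denominator $n$ and so does not recover the theorem. The denominator $n+1$ in [4] comes from a leave-one-out argument and concerns a different quantity, the expected risk.

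The scalar estimate that we use has precedents. For a uniform prior on $M$ points, the solution of $te^{t+1}=M-1$ is known to bound the gap between a Gibbs average and a minimum. It appears in Leung and Barron [5] and, in the study of self-attention, in Kim, Papamakarios and Mnih [6]. Inequality (6) below is the analogue for a non-uniform prior. Our contribution is to observe that this estimate, together with the number of leaves, replaces the whole exp-concavity argument.

The fast computation of the aggregate (Theorem 1 of [1]) is an instance of context tree weighting [7, 8]. We include a direct proof for completeness. It uses the usual decomposition at the root, which also underlies the branching description of the posterior in [9], and we claim no novelty for it.

**Limitations.** As in [1], the guarantee concerns the oob loss of a single tree, not its generalization error. We do not claim Corollaries 1 and 2 of [1], which allow arbitrary leaf values in the comparison. They fail as stated, for a reason independent of the main theorem (see Section 3).

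## 2 Subtrees aggregation in WildWood

All statements are deterministic. We fix one grown tree and its oob samples $(x_i,y_i)$, $i=1,\dots,n$, where $n=n_{\mathtt{oob}}\ge1$.

### 2.1 Decision trees

**Nodes and cells.** Let $\mathcal T$ be a finite rooted tree in which each interior node $v$ has two children, $v0$ and $v1$. Each node has a cell $C_v$. The cell of the root is the whole feature space, and $C_{v0},C_{v1}$ partition $C_v$. Each node also has a forecast $\hat y_v$ in a convex set $\hat{\mathcal Y}$. WW computes these forecasts from in-the-bag samples, but here they may be arbitrary.

**Split requirements.** WW rejects any split that would create a node without an oob sample [1, Section 2.2]. Hence $\mathcal T$ has at most $n$ leaves, and at most $n-1$ interior nodes.

**Subtrees.** A subtree $T\subset\mathcal T$ is obtained by starting at the root and, at each interior node reached, either stopping or keeping both children. Its prediction $\hat y_T(x)$ is the forecast of the leaf of $T$ whose cell contains $x$. Let $\|T\|$ count the nodes of $T$ that are not leaves of $\mathcal T$, and put $\pi(T)=2^{-\|T\|}$. Then
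$$\sum_{T\subset\mathcal T}\pi(T)=1\qquad\text{and}\qquad \|T\|\le n-1. \tag{1}$$
Indeed, $T$ results from exactly $\|T\|$ decisions, so $\pi(T)$ is its probability when the decisions are fair coin tosses. The inequality is the count of interior nodes above.

### 2.2 Prediction function

Given a loss $\ell:\hat{\mathcal Y}\times\mathcal Y\to\mathbb R$ and a temperature parameter $\eta>0$, define
$$L_T=\sum_{i=1}^n\ell(\hat y_T(x_i),y_i),\qquad p_T=\frac{\pi(T)e^{-\eta L_T}}{\sum_{T'}\pi(T')e^{-\eta L_{T'}}},\qquad \hat f(x)=\sum_{T\subset\mathcal T}p_T\,\hat y_T(x). \tag{2}$$
The aggregate $\hat f$ can be evaluated along a single path of the tree. For each node $v$, put $w_v=\exp\big(-\eta\sum_{i:\,x_i\in C_v}\ell(\hat y_v,y_i)\big)$.

**Theorem 1** ([1, Theorem 1]). *We have $\hat f=\hat f_{\mathtt{root}}$, where $w^{\rm den}_v=w_v$ and $\hat f_v=\hat y_v$ if $v$ is a leaf of $\mathcal T$, and where, for $v$ interior, $a\in\{0,1\}$ and $x\in C_{va}$,*
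$$w^{\rm den}_v=\tfrac12w_v+\tfrac12w^{\rm den}_{v0}w^{\rm den}_{v1},\qquad \hat f_v(x)=\frac{w_v}{2w^{\rm den}_v}\,\hat y_v+\Big(1-\frac{w_v}{2w^{\rm den}_v}\Big)\hat f_{va}(x). \tag{3}$$

Section 5 contains the proof. The oracle inequality does not depend on this result.

## 3 Theoretical guarantees

The main result is the following.

**Theorem 2** (Oracle inequality). *Suppose that $\ell(\cdot,y)$ is convex for every $y$. Then, for every $\eta>0$, the aggregate (2) satisfies*
$$\frac1n\sum_{i=1}^n\ell(\hat f(x_i),y_i)\le\min_{T\subset\mathcal T}\bigg\{\frac1n\sum_{i=1}^n\ell(\hat y_T(x_i),y_i)+\frac{\log2}{\eta}\,\frac{\|T\|}{n+1}\bigg\}. \tag{4}$$

Theorem 2 of [1] is inequality (4) under the assumption that $\ell$ is $\eta$-exp-concave, meaning that $g=e^{-\eta\ell(\cdot,y)}$ is concave for every $y$. In that case $\ell(\cdot,y)=-\eta^{-1}\log g$ is convex, so our statement contains theirs. It also covers the absolute, hinge and quantile losses, the quadratic loss with unbounded labels, and the log-loss with $\eta>1$. In particular, the guarantee still holds after $\eta$ is tuned.

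The proof uses the split requirement, which is part of the definition of WW. The argument of [1] happens to apply also to trees that violate it. So that nothing is lost, we record this case as well.

**Proposition 1.** *If $\ell$ is $\eta$-exp-concave, then (4) holds even when some cells of $\mathcal T$ contain no oob sample.*

Both results are proved in Section 6, independently of each other.

**Remark.** The comparison in (4) is with the subtrees' own forecasts, which are not fitted on the oob samples. Corollaries 1 and 2 of [1] replace these forecasts by arbitrary constants on the leaves, and this is not possible. Take $\mathcal T=\{\mathtt{root}\}$, with one in-the-bag sample and one oob sample. In regression with labels $B$ and $-B$, the oob loss is $4B^2$, while Corollary 2 bounds it by $0$. In binary classification with different labels, the oob loss is $\log4$, while Corollary 1 bounds it by $\frac14+\log2$.

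## 4 Conclusion

The oracle inequality of WildWood follows from the convexity of the loss and from the fact that every leaf holds an oob sample. It places no restriction on the temperature. A theoretical reason for preferring one value of $\eta$ must therefore come from the risk on new data, such as the analysis in [4] for fixed dictionaries.

## 5 Proof of Theorem 1

For a subtree $T$ grown from any node $v$, put $W(T)=2^{-\|T\|}\prod_{u\in\mathrm{leaves}(T)}w_u$. Summing over the subtrees grown from $v$, define
$$w^{\rm den}_v=\sum_TW(T),\qquad \hat f_v(x)=\frac1{w^{\rm den}_v}\sum_TW(T)\,\hat y_T(x)\quad (x\in C_v).$$
At the root we have $W(T)=\pi(T)e^{-\eta L_T}$, because the leaves of $T$ partition the samples. Thus $\hat f_{\mathtt{root}}=\hat f$, and it remains to check the recursion.

If $v$ is a leaf, the only subtree is $\{v\}$, with weight $w_v$ and prediction $\hat y_v$. If $v$ is interior, then $\{v\}$ has weight $\frac12w_v$. Every other subtree corresponds to a pair $(T_0,T_1)$ grown from $v0$ and $v1$. It has weight $\frac12W(T_0)W(T_1)$ and predicts $\hat y_{T_a}(x)$ on $C_{va}$. Summing gives the first identity in (3), and also
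$$w^{\rm den}_v\hat f_v(x)=\tfrac12w_v\hat y_v+\tfrac12w^{\rm den}_{v0}w^{\rm den}_{v1}\hat f_{va}(x).$$
Dividing by $w^{\rm den}_v$ and using the first identity gives the second. $\square$

## 6 Proofs of the results from Section 3

Put $\hat L=\sum_{i=1}^n\ell(\hat f(x_i),y_i)$ and $D_T=\eta(\hat L-L_T)$. Since $\hat L$ does not depend on $T$, the weights $p_T$ are proportional to $\pi(T)e^{D_T}$. Inequality (4) says that, for every $T$,
$$D_T\le \frac{n}{n+1}\,\|T\|\log2. \tag{5}$$

**Proof of Theorem 2.** Jensen's inequality gives $\hat L\le\sum_Tp_TL_T$, that is,
$$\sum_T\pi(T)\,D_Te^{D_T}\le0 .$$
Fix $T$ and let $k=\|T\|$. The other subtrees have total prior mass $1-2^{-k}$, and $te^t\ge-1/e$ for all real $t$. Therefore
$$D_Te^{D_T}\le\frac{2^k-1}{e}. \tag{6}$$

Let $b=\big(k-\frac k{n+1}\big)\log2$ be the right-hand side of (5). By (1) we have $k\le n-1$, so $e^b\ge2^{k-1}$. Moreover, either $k=0$ or $n\ge2$, so $b\ge\frac23k\log2\ge k/e$. As $2^k-1=\sum_{j=0}^{k-1}2^j\le k2^{k-1}$, we obtain
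$$D_Te^{D_T}\le\frac ke\,2^{k-1}\le be^b .$$
Since $b\ge0$ and $te^t$ is strictly increasing on $[0,\infty)$, it follows that $D_T\le b$. $\square$

The next proof is a compressed form of the argument of [1, 2]. Working with $D_T$ lets one tangent line replace Hölder's inequality and the variational formula.

**Proof of Proposition 1.** Put $u_{i,T}=\exp\big(\eta\ell(\hat f(x_i),y_i)-\eta\ell(\hat y_T(x_i),y_i)\big)$. Exp-concavity gives $\sum_Tp_Tu_{i,T}\le1$ for each $i$. The number $r_T=e^{D_T/n}$ is the geometric mean of $u_{1,T},\dots,u_{n,T}$, hence at most their arithmetic mean. Thus $\sum_Tp_T(r_T-1)\le0$.

For $r>0$, convexity of $t\mapsto t^{n+1}$ gives $r^{n+1}\le1+(n+1)r^n(r-1)$. Since $p_T$ is proportional to $\pi(T)r_T^n$,
$$\sum_T\pi(T)\,r_T^{n+1}\le1+(n+1)\sum_T\pi(T)\,r_T^n(r_T-1)\le1 .$$
In particular $r_T^{n+1}\le2^{\|T\|}$ for every $T$, which is (5). $\square$
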